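# The Price of Depth in Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepBoost charges each decision tree in an ensemble a price proportional to the square root of its number of leaves. This price is derived from an upper bound on the error, which leaves open whether another price would learn some target faster. We show that none does, beyond a universal constant factor, in the worst case over input distributions with polynomially many irrelevant features. This holds for each Boolean target separately, even when the competing price is chosen after seeing the data. It follows from a converse to the margin bound: for each target and price satisfying a non-degeneracy condition, the bound gives the true sample complexity of the algorithm. We also determine how much the usual alternatives lose. On targets whose depth-weighted margin complexity is of order $B$, the worst-case sample complexity is, up to logarithms, $B^2$ for the square-root price, $B^3$ for boosting with the best limit on the number of leaves, and $B^4$ for boosting with the best limit on depth.

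## 1. Introduction

Boosting builds an accurate classifier as a weighted vote of base classifiers, most often decision trees (Freund & Schapire, 1997). Its guarantees depend on the margin of the vote and on the capacity of the base class (Schapire et al., 1998; Breiman, 1999; Koltchinskii & Panchenko, 2002). Larger trees increase both (Reyzin & Schapire, 2006). The usual compromise is to limit their depth or their number of leaves and to select the limit by cross-validation.

Cortes, Mohri & Syed (2014) proposed to admit large trees and charge for them. Their algorithm, DeepBoost, penalizes the weight of each tree by an estimate of the Rademacher complexity of its family, which grows as the square root of the size of the tree. They support this choice with a margin bound and with experiments against AdaBoost and $L_1$-regularized AdaBoost of tuned depth.

All these methods assign a *price* to each tree. A depth limit, for instance, is the price equal to one up to the limit and infinite beyond it. An upper bound cannot rank prices, since an algorithm with a poor guarantee may still generalize well. Is there a target that some other price learns from far fewer examples? Is there one on which DeepBoost provably beats every tuned limit, and by how much?

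We answer both questions for the exponential loss and Boolean features. We first determine the sample complexity of a given price on a given target, and show that the square root is optimal on all targets at once (Section 2). We then compare it with tuned limits and with DeepBoost$_\gamma$, a variant whose analysis Cortes et al. left open (Section 3). The proofs are in Appendices A–D.

## 2. Learning guarantees and lower bounds for priced ensembles

### 2.1. Optimization problem

The input space is $\{-1,+1\}^d$, and $\ell=\log d$. The letter $C$ denotes universal constants whose values may change from line to line.

Trees have leaves labeled $\pm1$ and do not repeat a feature along a path. We write $|h|$ for the number of leaves of $h$ and $k(h)$ for its depth, counting the two constant functions as stumps. There are at most $(8d)^s$ trees with $s$ leaves. An *ensemble* is a sum $f=\sum_h\alpha_hh$ with given weights $\alpha_h\ge0$. Its error, and its loss on an i.i.d. sample of size $m$, are

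$$R(f)=\Pr[yf(x)\le0],\qquad L(f)=\frac1m\sum_{i=1}^m e^{-y_if(x_i)}.$$

A *price* $c(h)\in(0,\infty]$ is a function of $(k(h),|h|)$ that is non-decreasing in both arguments and takes a finite value $c_0$ on stumps. A *cap* is a price with values in $\{1,\infty\}$. Define

$$c(f)=\sum_h\alpha_hc(h),\qquad \|f\|=\sum_h\alpha_h\sqrt{|h|},\qquad \kappa_c=\max_h\frac{\sqrt{|h|}}{c(h)}.$$

We call $c(f)$ the cost of $f$. Note that $\|f\|\le\kappa_c\,c(f)$. A tree is a *bargain* if $\sqrt{|h|}/c(h)\ge\kappa_c/2$.

A *$c$-solution* is a minimizer, for some $\lambda>0$, of

$$L(f)+\lambda\,c(f).\tag{1}$$

When $c$ is a cap, (1) is the objective of $L_1$-regularized AdaBoost. In that case we also count as a $c$-solution the output of AdaBoost after any number of rounds, where each round selects a permitted tree of maximum edge $\sum_iD_t(i)y_ih(x_i)$. A run that meets a tree of edge one returns a large multiple of that tree.

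Ties are broken in favor of small trees: by $\sum_h\alpha_h|h|$ in (1), and by $|h|$ in AdaBoost. A solution is *complete* if $L(f)\le m^{-2}$.

The objective of DeepBoost is an instance of (1). When its parameter $\beta$ is zero, its price is within a constant factor of a multiple of the *square-root price* $\sqrt{|h|}$ (Cortes et al., 2014, Eqs. 3 and 9).

### 2.2. The sample complexity of a price

A *target* is a non-constant $\pm1$-valued function $\phi$ of the first $n\le d/2$ features. Define

$$V_c(\phi)=\min\{c(f):\phi f\ge1\text{ everywhere}\},\qquad N_c(\phi)=\kappa_c^2\,V_c(\phi)^2\log d.$$

If $c$ is a cap whose largest trees have $s$ leaves, then $\rho=1/V_c$ is the usual margin and $N_c=s\log d/\rho^2$. Changing a price by bounded factors changes $N_c$ by a bounded factor.

**Theorem 1.** *Let $\phi$ be a target and $c$ a price, and assume $m\ge N=N_c(\phi)$.*

*(a) For every distribution labeled by $\phi$, with probability at least $1-1/d$, every complete $c$-solution satisfies*

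$$R(f)\le C\,\frac Nm\log\frac{em}N.$$

*The minimizers of (1) are complete whenever $\lambda\le1/(m^2V_c(\phi))$.*

*(b) Assume that $d\ge m^3$ and that some bargain has price at most $V_c(\phi)/C$. Then there is a distribution labeled by $\phi$ such that, with probability at least $0.9$, every $c$-solution satisfies*

$$R(f)\ge\frac{N}{C\,m\log(em/N)},$$

*and every complete $c$-solution satisfies $R(f)\ge N/(Cm)$.*

Thus the sample size beyond which a fixed small error is guaranteed is $\Theta(N_c(\phi))$. No choice of $\lambda$ or of AdaBoost's stopping time improves this.

For a cap, the condition on bargains says that the margin is below a universal constant. For the square-root price, it says that $V_c$ is above one. Some condition is needed: a target equal to a single feature is learned quickly under any cap.

Margin bounds are already known to be tight in the worst case. Grønlund et al. (2019) construct a hypothesis set and a hard labeling, and Høgsgaard, Larsen & Ritzert (2023) construct a weak learner that is bad for AdaBoost. Sharp upper bounds are given by Larsen & Schalburg (2025) and Høgsgaard (2026). These results select the hard problem, so they do not compare two algorithms on a given target. Precise analyses of maximum $\ell_1$-margin classifiers (Liang & Sur, 2022; Chinot et al., 2021; Stojanovic et al., 2022) concern linear models with particular feature distributions. In Theorem 1 the target is prescribed, the base classifiers are ordinary trees, and the optimization is exact. We know of no earlier converse of this kind, even for AdaBoost with stumps.

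The proof has three steps.

1. Linear programming duality, used as by Goldmann, Håstad & Razborov (1992), gives two class distributions on which all cheap ensembles have nearly the same mean.
2. We make the negative class rare, so that memorizing it with irrelevant features is cheap. Sagawa et al. (2020) study this effect in linear models. The solution is then cheap and has a positive mean on the positive class. It therefore has a positive mean on the negative class too.
3. A positive mean need not imply frequent errors. For example, low-degree polynomials are uncorrelated with parity, yet they can have its sign on most inputs (Aspnes et al., 1994). We exclude such behavior by applying a margin *upper* bound at every scale, which shows that the mean cannot come from rare large values.

### 2.3. Optimality of the square root

Write $V_*$ and $N_*$ for the quantities associated with the square-root price. Since $\|f\|\le\kappa_cc(f)$, we have $N_*(\phi)\le N_c(\phi)$ for every price. The next theorem shows that a single distribution enforces this limit on all prices, with no condition on bargains.

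**Theorem 2.** *For every target $\phi$ there is a distribution $\mathcal D_\phi$ labeled by $\phi$ with the following property. If $C\log d\le m\le N_*(\phi)/C$ and $d\ge m^3$, then, with probability at least $0.9$, every $c$-solution for every price $c$ has $R(f)\ge1/C$.*

The statement is simultaneous over prices, values of $\lambda$ and stopping times. They may therefore be chosen by cross-validation, with knowledge of $\phi$, or by inspecting the test error. By Theorem 1(a), the square-root price reaches any fixed error from $O(N_*(\phi))$ examples under every input distribution, and it needs no tuning beyond a small enough $\lambda$.

Among prices based on size, the square root is essentially the only one that minimizes $N_c$ on all targets.

**Proposition 3.** *Let $c$ depend only on the number of leaves, and assume $N_c(\phi)\le\theta^2N_*(\phi)$ for all targets. Then*

$$\sqrt s\le\kappa_c\,c(s)\le\sqrt2\,\theta^2\sqrt s\qquad\text{for }2\le s\le 2^{d/2}/(2\theta^2).$$

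## 3. Comparison with tuned algorithms

The family of trees of depth $k$ has Rademacher complexity $O(2^{k/2}\sqrt{\ell/m})$. Accordingly, let $\mathcal F_B$ be the set of targets admitting an ensemble with

$$\phi f\ge1\qquad\text{and}\qquad\sum_h\alpha_h2^{k(h)/2}\le4B.$$

For $B$ a power of two and $j=2\log_2B$, it contains the vote of $2B$ stumps and one deep tree,

$$\phi_B(z,u)=\operatorname{sgn}\big(z_1+\dots+z_{2B}+u_1u_2\cdots u_j\big).$$

We also consider DeepBoost$_\gamma$ (Cortes et al., 2014, Appendix C), applied to depths $1,\dots,p$ with a threshold $\gamma\in(0,1)$. It runs AdaBoost, but each round uses the smallest depth at which the best edge exceeds $\gamma$. If there is no such depth, it uses the best tree available.

**Theorem 4.** *Let $B\ge C$ be a power of two and let $d=B^{12}$.*

*(a) Every $\phi\in\mathcal F_B$ has $N_*(\phi)\le CB^2\log B$. It also has $N_c(\phi)\le CB^3\log B$ for a cap on the number of leaves, and $N_c(\phi)\le CB^4\log B$ for a cap on depth.*

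*(b) We have $N_*(\phi_B)\ge B^2\log d$. Moreover, there is a distribution labeled by $\phi_B$ such that, for each $m\ge C\log B$, the following hold with probability at least $0.9$.*

- *If $m\le B^3/C$, every solution for every cap has error at least $1/C$.*
- *If $m\le B^4/(C\log B)$, every solution for every cap on depth has error at least $1/C$. So does DeepBoost$_\gamma$, for every $\gamma$, every $p$ and every number of rounds.*

Together with Theorems 1 and 2, this determines three exponents.

| Method | Worst-case sample complexity on $\mathcal F_B$ |
|---|---|
| Square-root price | $\Theta(B^2\log B)$ |
| Best cap on leaves, or on leaves and depth jointly | $\widetilde\Theta(B^3)$ |
| Best cap on depth | $\widetilde\Theta(B^4)$ |

A depth cap must admit trees with $B^2$ leaves to represent the last vote in $\phi_B$. It then offers all such trees at the price of a stump, and they are used to memorize the sample. A leaf cap loses less, because the deep tree can be assembled from about $B$ trees with about $B$ leaves each. DeepBoost$_\gamma$ is meant to use deep trees sparingly, but it is subject to the same lower bound as depth tuning.

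## 4. Conclusion

We showed that the penalty of DeepBoost is optimal among prices on trees, target by target, and that replacing it with a tuned depth can square the sample complexity.

The results concern exact optimization of the exponential loss with noiseless labels. They do not cover the greedy tree search used in practice. The lower bounds use imbalanced classes and polynomially many irrelevant features, and their error constants are small. Another price may still be better on a particular benign input distribution. Extensions to the logistic loss and to label noise remain open.

## A. A margin bound for mixed tree sizes

Let $\psi(x)=x\log(e/x)$ for $0<x\le1$ and $\psi(x)=1$ for $x>1$. Let $\widehat R(f)$ be the fraction of the sample with $yf(x)<1$.

The next lemma adapts the sampling argument of Schapire et al. (1998). Srebro et al. (2010) give general bounds of this type with additional powers of $\log m$, which the proof of Lemma 9 cannot afford.

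**Lemma 5.** *With probability at least $1-1/d$, all ensembles $f$ and all $A\ge\max(1,\|f\|)$ satisfy*

$$R(f)\le C\big(\widehat R(f)+\psi(A^2\ell/m)\big).$$

*Proof.* Given an integer $b\ge1$ and a list of trees $h_1,\dots,h_r$ with $Z$ leaves in total, consider the event

$$E=\Big\{y\sum_i\sqrt{|h_i|}\,h_i(x)\le b\Big\}.$$

By the Chernoff bound, $\Pr[E]\le2\widehat\Pr[E]+8\log(1/\delta)/m$ except with probability $\delta$. There are at most $(16d)^Z$ lists with $Z$ leaves. Taking $\delta=d^{-1}2^{-b-Z-1}(16d)^{-Z}$ shows that, with probability at least $1-1/d$, all these events satisfy

$$\Pr[E]\le2\widehat\Pr[E]+C(Z+b)\ell/m.\tag{2}$$

We may assume $A^2\ell\le m$. Put $\tau=\log(em/(A^2\ell))\ge1$ and $b=\lceil32\tau A\rceil$. Delete from $f$ the trees with $\sqrt{|h|}>4A$. Their total weight is at most $1/4$.

For each remaining tree let $q_h=\sqrt{|h|}/(2b)$. Round $\alpha_h/q_h$ to an adjacent integer $n_h$, independently and without bias, and set $g=\sum_hn_hq_hh$. At every point,

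$$|\mathrm E\,g-f|\le\frac14,\qquad \operatorname{Var}g\le\sum_h\alpha_hq_h\le\frac1{64\tau},$$

and each centered summand is bounded by $q_h\le1/(16\tau)$.

By Bernstein's inequality, a point with $yf\le0$ has $yg\le1/2$ with probability at least $1-e^{-\tau}$. A point with $yf\ge1$ has $yg\le1/2$ with probability at most $e^{-\tau}$. The event $\{yg\le1/2\}$ has the form $E$, and $\mathrm E\,Z\le2bA$. Averaging (2) over the rounding gives

$$(1-e^{-\tau})R(f)\le2\widehat R(f)+2e^{-\tau}+C\tau A^2\ell/m.\qquad\square$$

## B. Properties of solutions

Let $m_-$ denote the number of negative examples.

**Lemma 6.** *Suppose that an ensemble of cost at most $M$ has margin at least one on the sample. Then every $c$-solution satisfies $L(f)\le e^{-c(f)/(2M)}$. If also $m_-\le m/100$ and $c(f)>0$, some positive multiple of $f$ has loss at most $1/2$ and cost at most $2M$.*

*Proof.* Let $W=c(f)$, and note that $M\ge c_0$. A minimizer of (1) has the least loss among ensembles of cost at most $W$. Comparing it with a multiple of the given ensemble yields $L(f)\le e^{-W/M}$.

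In AdaBoost, the given ensemble guarantees that every edge $\gamma_t$ is at least $1/M$. The step $\alpha_t=\operatorname{artanh}\gamma_t$ divides the loss by $\cosh\alpha_t$. Concavity of $\tanh$ gives $\log\cosh\alpha_t\ge\alpha_t\gamma_t/2$, which proves the first claim. Both claims are immediate if a tree of edge one is returned.

If $W\ge2M$, Jensen's inequality gives $L(2Mf/W)\le L(f)^{2M/W}\le1/e$. Assume now that $W<2M$, and put $\nu=m_-/m$. There are three cases.

- For AdaBoost, the first edge is at least that of the constant $+1$. Hence $L(f)\le2\sqrt\nu\le1/2$.
- For a minimizer with $W\ge c_0$, comparison with the constant $+1$ gives $L(f)\le1/e+e\nu\le1/2$.
- For a minimizer with $a=W/c_0<1$, we have $|f|\le a$. Comparison with the constant $a$ gives
$$e^{-\widehat{\mathrm E}[yf]}\le L(f)\le e^{-a}\big(1+\nu(e^{2a}-1)\big)\le e^{-a+7a\nu}.$$
Thus $\widehat{\mathrm E}[1-yf/a]\le7\nu$. Since $e^{-v}\le1/e+1.2(1-v)$ on $[-1,1]$, we get $L(f/a)\le1/2$. The cost of $f/a$ is $c_0\le M$. $\square$

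For AdaBoost, the proof used only that all edges are at least $1/M$ and that the first is at least that of the constant $+1$.

## C. Hard distributions

Let $P$ and $Q$ be distributions on the first $n$ features, supported on $\phi^{-1}(+1)$ and $\phi^{-1}(-1)$ respectively. Define $\mathcal D(P,Q,\epsilon)$ as follows.

The label is $-1$ with probability $\epsilon$, and the first $n$ features are drawn from $P$ or $Q$ according to the label. The other features are independent of these and of each other. They form three pools, each of size at least $d/7$. Features in the first two pools are fair signs, and those in the third equal $-1$ with probability $\epsilon$. We also write $P$ and $Q$ for the resulting class distributions on all $d$ features.

### C.1. Matching the means

**Lemma 7.** *If $2c_0\le V_c(\phi)<\infty$, there are $P$ and $Q$ such that, for every $\epsilon$, every ensemble of finite cost satisfies*

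$$\mathrm E_Pf-\mathrm E_Qf\le4c(f)/V_c(\phi).$$

*Proof.* Fixing the irrelevant features does not increase the price of a tree. Hence $V=V_c(\phi)$ can be computed using trees on the first $n$ features. By conditioning, it also suffices to prove the inequality for such trees.

Linear programming duality gives a distribution $\mu$ with $|\mathrm E_\mu[\phi h]|\le c(h)/V$ for all $h$. Let $\pi=\mu[\phi=1]$. Taking $h=1$ gives $|2\pi-1|\le c_0/V\le1/2$, so both class-conditional distributions $P$ and $Q$ of $\mu$ are defined. Finally,

$$\mathrm E_Ph-\mathrm E_Qh=2\,\mathrm E_\mu[\phi h]-(2\pi-1)(\mathrm E_Ph+\mathrm E_Qh)\le4c(h)/V.\qquad\square$$

### C.2. Memorizing the negative class

For the rest of Appendix C, $P$ and $Q$ are arbitrary, the sample is drawn from $\mathcal D(P,Q,\epsilon)$, and

$$\epsilon\le\eta\le\eta_0,\qquad\epsilon m\ge\ell,\qquad d\ge m^3,\tag{3}$$

where $\eta_0$ is a small universal constant. In particular, $m$ and $d$ are large. Let $k^*$ be the largest integer with $2^{k^*}\ell\le\eta m$. With $C_1=132$, put

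$$\rho_k=\frac1{C_1}\sqrt{\frac{2^k\ell}{\eta m}},\qquad U=8C_1\sqrt{\frac{\eta m}{\ell}}.$$

The case $k=1$ of part (ii) below is a version of a lemma of Grønlund et al. (2019), which realizes sparse labelings by votes of random hypotheses.

**Lemma 8.** *With probability at least $0.95$, the following hold.*

*(i) $\epsilon m/2\le m_-\le2\epsilon m$.*

*(ii) For each $1\le k\le k^*$, a convex combination of trees of depth at most $k$ has margin at least $\rho_k$ on the sample.*

*(iii) If $\epsilon=\eta^2$, a single tree of depth at most $k^*$ classifies the sample correctly.*

*Proof.* By the Chernoff bound, (i) fails with probability at most $2d^{-1/8}$. Condition on labels satisfying (i).

*Cells.* Divide the first pool into $\lceil\log_2m\rceil$ groups of nearly equal size, one for each level of a complete tree. At each node, choose a feature from that level's group that splits both the positive and the negative examples as evenly as possible. A given feature does so with probability at least $(m+1)^{-2}$. As $d\ge m^3$, the construction succeeds at all nodes except with probability $2me^{-\Omega(m/\log m)}$. A cell at depth $k-1$ then contains at most $\lceil m_-/2^{k-1}\rceil$ negative and $\lceil m/2^{k-1}\rceil$ positive examples.

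*Part (ii).* Let $q=\lfloor\frac13\log_2d\rfloor\ge\ell/4$. Partition the negative examples of such a cell into at most $q$ blocks, each of size at most

$$b=\Big\lceil\frac{m_-}{2^{k-1}q}\Big\rceil\le\frac{17\eta m}{2^k\ell}.$$

Call a feature of the second pool *good* for the cell if its sum over each block is non-positive. This has probability at least $2^{-q}\ge d^{-1/3}$. There are therefore at least $m^2/14$ good features, except with probability $e^{-\Omega(m^2)}$.

Given which features are good, they are i.i.d. and have mean zero at each positive example. At an example in a block of size $b'$ with sum $\Sigma$, their mean is

$$-\frac{\mathrm E|\Sigma|}{2b'\Pr[\Sigma\le0]}\le-\frac1{4\sqrt b},$$

because $\mathrm E|\Sigma|\ge\sqrt{b'/3}$.

Let $\tau=1/(16\sqrt b)\ge1/(16\sqrt m)$. By Hoeffding's inequality, the average $a$ of the good features is within $\tau$ of its mean at every example in the cell, except with probability $2me^{-\Omega(m)}$. A union bound covers all cells at all levels. Then $(a+2\tau)/(1+2\tau)$ is a convex combination of stumps with margin at least $\tau/2\ge\rho_k$ on the cell.

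Attach to each cell at depth $k-1$ a stump drawn from its combination. The expectation of the resulting tree is the required convex combination.

*Part (iii).* Here $k^*\ge1$ by (3), and $m/2^{k^*}<2\ell/\eta$. A cell at depth $k^*-1$ has at most $1+8\eta\ell$ negative and $1+4\ell/\eta$ positive examples. A feature of the third pool equals the label throughout the cell with probability at least

$$\epsilon^{1+8\eta\ell}(1-\epsilon)^{1+4\ell/\eta}\ge\tfrac12\epsilon\,d^{-1/3},$$

provided $\eta_0$ is small. Since $\epsilon\ge1/m$, every cell has such a feature except with probability $me^{-m/14}$. Use it as the last split. $\square$

We record two consequences that hold on this event.

**Solutions are cheap.** Suppose that $c$ has a bargain $h$ with $|h|\ell\le\eta m$. All trees of depth at most $k=\lfloor\log_2|h|\rfloor$ have price at most $c(h)$. By (ii), Lemma 6 applies with

$$M=c(h)/\rho_k\le3C_1\sqrt{\eta m/\ell}\,/\kappa_c.$$

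Thus every nonzero $c$-solution has a positive multiple $f$ satisfying

$$L(f)\le1/2,\qquad c(f)\le U/\kappa_c,\qquad\|f\|\le U.\tag{4}$$

Positive scaling does not affect the error, and the zero ensemble has error one.

**Large trees are never used when $\epsilon=\eta^2$.** A tree with more than $2^{k^*}$ leaves costs at least as much as the tree in (iii), under any price. Replacing it by that tree does not decrease any margin or edge on the sample. By the tie-breaking rule, no solution contains such a tree. Every $c$-solution is therefore also a solution for the *truncated price*, which equals $c$ up to $2^{k^*}$ leaves and is infinite beyond. All bargains of the truncated price satisfy $|h|\ell\le\eta m$, so (4) applies to it.

### C.3. From means to errors

**Lemma 9.** *With probability at least $0.9$, the conclusions of Lemma 8 hold together with the following. Let $f$ be any ensemble with $L(f)\le1/2$ and $\|f\|\le U$. If some distribution $Q'\le2Q$ satisfies $\mathrm E_Pf-\mathrm E_{Q'}f\le1/4$, then*

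$$R(f)\ge\frac{\epsilon}{C\big(\log(1/\epsilon)+(\eta/\epsilon)^{3/2}\big)}.$$

*If $f\le0$ on the negative examples, the term $\log(1/\epsilon)$ can be omitted.*

*Proof.* Condition on labels satisfying Lemma 8(i). The two classes are then i.i.d. samples from $P$ and $Q$, with empirical distributions $\widehat P$ and $\widehat Q$.

*The mean is positive.* By Hoeffding's inequality and a union bound over trees, with probability at least $1-1/d$,

$$|\mathrm E_Ph-\mathrm E_{\widehat P}h|\le C\sqrt{|h|\ell/m}\quad\text{for all }h.$$

Jensen's inequality gives

$$\mathrm E_{\widehat P}f\ge-\log\mathrm E_{\widehat P}e^{-f}\ge\log(2-4\epsilon)\ge0.6.$$

Hence $\mathrm E_Pf\ge0.6-CU\sqrt{\ell/m}\ge1/2$ for small $\eta_0$. It follows that $\mathrm E_{Q'}f\ge1/4$.

*The upper tail is integrable.* Apply Lemma 5 to the negative examples, with their labels replaced by $+1$. Its event has probability at least $1-1/d$. For $0<t\le U$, the ensemble $g=2-f/t$ has $\|g\|\le2\sqrt2+U/t\le4U/t$. Therefore

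$$Q[f\ge2t]\le C\,\widehat Q[f>t]+C\,\psi\Big(\frac{16U^2\ell}{t^2m_-}\Big).$$

We have $\mathrm E_{\widehat Q}e^f\le m/(2m_-)\le1/\epsilon$ and $\psi(x)\le Cx^{3/4}$, so

$$Q[f\ge2t]\le C\Big(\frac{e^{-t}}\epsilon+\Big(\frac\eta\epsilon\Big)^{3/4}t^{-3/2}\Big).\tag{5}$$

This also holds for $t>U$, since $|f|\le U$. The first term is absent if $f\le0$ on the negative examples.

*Conclusion.* Take $T=C\big(\log(1/\epsilon)+(\eta/\epsilon)^{3/2}\big)$, omitting the logarithm in the special case. Integrating (5) gives $\mathrm E_Q(f-2T)_+\le1/16$. Thus

$$\frac14\le\mathrm E_{Q'}f\le2T\,Q'[f>0]+\frac18.$$

We conclude that $R(f)\ge\epsilon\,Q[f>0]\ge\epsilon/(32T)$. $\square$

## D. Proofs of the main results

### D.1. Proof of Theorem 1

Write $V=V_c(\phi)$, and let $f^*$ attain this cost.

(a) Let $f$ be complete, and put $\mu=\frac12\log(1/L(f))$. Then $\mu\ge\log m$, and Lemma 6 gives $\mu\ge c(f)/(4V)$. Every example satisfies $y_if(x_i)\ge2\mu-\log m\ge\mu$. Thus $\widehat R(f/\mu)=0$ and $\|f/\mu\|\le4\kappa_cV$. Lemma 5 gives the bound.

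At a minimizer of (1), the derivative in the direction $f^*$ is non-negative and at most $-L(f)+\lambda V$. Hence $L(f)\le\lambda V$, which proves the claim about completeness.

(b) Take $P$ and $Q$ from Lemma 7. Let $\epsilon=\eta=aN/m$, where $a\le\eta_0$ is a universal constant with $32C_1\sqrt a\le1/4$. The given bargain satisfies

$$|h|\ell\le\kappa_c^2c(h)^2\ell\le N/C^2\le\eta m$$

for $C$ large enough. So (3) holds and (4) applies. Each nonzero solution has a positive multiple $f$ with $L(f)\le1/2$, $\|f\|\le U$ and

$$\mathrm E_Pf-\mathrm E_Qf\le\frac{4U}{\kappa_cV}=32C_1\sqrt a\le\frac14.$$

Lemma 9 with $Q'=Q$ gives both bounds, since a complete solution classifies the sample correctly. $\square$

### D.2. Proof of Theorem 2

We may assume $V_*(\phi)\ge2\sqrt2$, since otherwise the range of $m$ is empty. Take $P$ and $Q$ from Lemma 7 for the square-root price. Let $\eta=\eta_0$, $\epsilon=\eta_0^2$ and $\mathcal D_\phi=\mathcal D(P,Q,\epsilon)$. Then (3) holds.

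The event of Lemma 9 does not depend on the price. On this event, truncation and (4) show that every nonzero solution for every price has a positive multiple $f$ with $L(f)\le1/2$ and $\|f\|\le U$. For $m\le N_*(\phi)/C$,

$$\mathrm E_Pf-\mathrm E_Qf\le\frac{4U}{V_*(\phi)}=32C_1\sqrt{\frac{\eta m}{N_*(\phi)}}\le\frac14.$$

Lemma 9 bounds $R(f)$ below by a universal constant. $\square$

### D.3. Proof of Proposition 3

Rescale $c$ so that $\kappa_c=1$. This gives the lower bound.

Choose $j$ with $\theta^2s\le2^j<2\theta^2s$, and let $\chi$ be the parity of $j$ features. Then $V_c(\chi)\le\theta V_*(\chi)\le\theta2^{j/2}$. Under the uniform distribution, only leaves whose paths read all $j$ features correlate with $\chi$. Hence $\mathrm E[\chi h]\le\min(1,|h|2^{-j})$.

An ensemble attaining $V_c(\chi)$ has $\mathrm E[\chi f]\ge1$, so one of its trees satisfies

$$\sqrt{|h|}\le c(h)\le\theta2^{j/2}\min(1,|h|2^{-j}).$$

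It follows that $|h|\ge2^j/\theta^2\ge s$, and then $c(s)\le c(h)\le\theta2^{j/2}\le\sqrt2\,\theta^2\sqrt s$. $\square$

### D.4. Proof of Theorem 4

(a) Take an ensemble witnessing $\phi\in\mathcal F_B$. It shows that $V_*(\phi)\le4B$.

Delete its trees with $2^{k(h)/2}>8B$, whose total weight is at most $1/2$, and double the other weights. The new ensemble has margin at least one, depth at most $j+6$, and $\sum_h\alpha_h2^{k(h)/2}\le8B$. The cap at depth $j+6$ therefore has $V_c\le8B$ and $\kappa_c=8B$.

For the leaf cap, cut each remaining tree of depth $k>j/2$ at depth $k-j/2$. This writes $h=\sum_vh1_v$ over at most $2^k/B$ nodes $v$, including any shallower leaves. Each $h1_v$ is the average of two trees. Both follow the path to $v$ and copy $h$ below it. Off the path, one outputs $+1$ and the other $-1$. These trees have at most $B+j+6$ leaves. The total weight becomes at most

$$\sum_h\alpha_h\max\big(1,2^{k(h)}/B\big)\le8\sum_h\alpha_h2^{k(h)/2}\le64B.$$

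Thus $N_c\le(64B)^2(B+j+6)\,\ell$.

(b) Let $P$, $Q_1$ and $Q_2$ be uniform on the inputs for which $(\sum_iz_i,\prod_iu_i)$ equals $(0,1)$, $(-2,1)$ and $(0,-1)$ respectively. Take $Q=(Q_1+Q_2)/2$, $\eta=\eta_0$ and $\epsilon=\eta_0^2$, and use the distribution $\mathcal D(P,Q,\epsilon)$. Condition (3) holds in the stated ranges of $m$. Write $\Delta_i(f)=\mathrm E_Pf-\mathrm E_{Q_i}f$.

*The first difference.* A draw from $Q_1$ is obtained from $x\sim P$ by flipping a uniformly chosen one of the $B$ positive coordinates of $z$. Hence $\Delta_1(h)\le2\,\mathrm E[Z]/B$, where $Z$ is the number of coordinates of $z$ that $h$ reads on $x$.

A leaf whose path reads at least $t$ such coordinates has $P$-probability at most $(2B+1)2^{-t}$. So $P[Z\ge t]\le|h|(2B+1)2^{-t}$, and

$$\Delta_1(h)\le\frac{C\log B}B\qquad\text{if }|h|\le B^4.\tag{6}$$

*The second difference.* We have $\Delta_2(h)=2\,\mathrm E[h\prod_iu_i]$, where $u$ is uniform and the other features are distributed as under $P$. Only leaves whose paths read all of $u$ contribute. Thus

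$$\Delta_2(h)\le2\min\big(1,|h|/B^2\big),\qquad\Delta_2(h)=0\ \text{ if }k(h)<j.\tag{7}$$

In particular, $\Delta_2(f)\le2\|f\|/B$. An ensemble with $\phi_Bf\ge1$ has $\Delta_2(f)\ge2$, so $V_*(\phi_B)\ge B$.

*All caps.* Work on the event of Lemma 9. Let $s\le2^{k^*}\le B^4$ be the largest number of leaves permitted by the truncated cap. By (4), a nonzero solution has a positive multiple $f$ with $L(f)\le1/2$, $\|f\|\le U$ and total weight at most $U/\sqrt s$. Since $Q_i\le2Q$, it suffices to show that $\Delta_i(f)\le1/4$ for one value of $i$. Bounding a minimum by a geometric mean in (6) and (7),

$$\min_i\Delta_i(f)\le\frac U{\sqrt s}\sqrt{\frac{C\log B}B\cdot\frac{2s}{B^2}}\le C\sqrt{\frac m{B^3}}.$$

This is at most $1/4$ in the first range of $m$.

*Depth caps.* For the cap at depth $K$, we have $s=2^{\min(K,k^*)}$. If $K<j$, then $\Delta_2(f)=0$. If $K\ge j$, the total weight is at most $\max(U/B,12C_1)$, and (6) gives

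$$\Delta_1(f)\le C\max\Big(\frac{\sqrt{m\log B}}{B^2},\ \frac{\log B}B\Big).$$

This is at most $1/4$ in the second range of $m$.

*DeepBoost$_\gamma$.* Let $K$ be the least $k\le\min(p,k^*)$ with $\rho_k>\gamma$, or $K=\min(p,k^*)$ if there is none. By Lemma 8, the best edge at depth $k\le k^*$ is always at least $\rho_k$, and at depth $k^*$ it is one. The algorithm therefore never goes beyond depth $K$.

Every selected edge is at least $\rho_K/\sqrt2$. For $K=1$ this holds because the best stump is selected. For $K\ge2$, the edge either exceeds $\gamma\ge\rho_{K-1}=\rho_K/\sqrt2$, or is the best edge at depth $p=K$. The first edge is also at least that of the constant $+1$.

By the remark after Lemma 6, a positive multiple of the output has loss at most $1/2$ and total weight at most $2\sqrt2/\rho_K\le U/2^{K/2}$. Its trees have depth at most $K$. These are exactly the properties used above for the cap at depth $K$, so the same conclusion follows. $\square$
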